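# A short proof and the exact range of an exponential inequality for widely orthant dependent random variables, with an application to non-parametric regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cherifi, Abdelhak, Benaissa and Mechab (2025) stated an exponential inequality for sums of bounded, centered, widely orthant dependent (WOD) random variables in terms of moments of order $1<p\le2$. The inequality is false as stated, even for one summand, so it cannot be proved at full strength. We show that it holds whenever a normalized deviation $\rho$ is at most a threshold $\rho_p$, and that for each larger $\rho$ it fails for some independent variables. The positive part is Bennett's argument, reduced to one integral identity and one power series. The consistency and rate theorems of the same paper are also false as stated. For errors forming a single WOD sequence with polynomially growing dominating coefficients, we prove corrected versions by one truncation, under decay conditions on the largest weight whose powers of $n$ are best possible.

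**2020 Mathematics Subject Classification:** Primary 60E15; Secondary 60F15, 62G08.

**Key words and phrases:** widely orthant dependence, Bennett's inequality, counterexample, non-parametric regression, strong consistency.

## 1. INTRODUCTION

Tail bounds for weighted sums are a standard route to strong consistency in fixed design regression. Suppose that one observes

$$Z_{n,k}=R(t_{n,k})+e_k,\qquad 1\le k\le n, \tag{1.1}$$

at points $t_{n,k}$ of a compact set $D\subset\mathbb R^d$, and estimates $R(t)$ by

$$R_n(t)=\sum_{k=1}^nP_{n,k}(t)Z_{n,k} \tag{1.2}$$

with deterministic weights. Throughout, the errors come from a single sequence $\{e_k\}$.

The dependence condition is that of Wang, Wang and Gao [9]. Call $T_1,\dots,T_n$ *$g$-WOD* if, for all real $t_1,\dots,t_n$,

$$\mathbb P\Big(\bigcap_k\{T_k>t_k\}\Big)\le g\prod_k\mathbb P(T_k>t_k),\qquad \mathbb P\Big(\bigcap_k\{T_k\le t_k\}\Big)\le g\prod_k\mathbb P(T_k\le t_k). \tag{1.3}$$

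A sequence is WOD with dominating coefficients $g(n)$ if its first $n$ terms are $g(n)$-WOD for each $n$. Independent variables have $g(n)=1$.

Let $1<p\le2$, $q=p/(p-1)$ and $S_n=\sum_{k\le n}T_k$. With $p=\lambda+\pi$ and its constants collected, Theorem 3.1 of Cherifi et al. [3] asserts the following. If the $T_k$ are $g$-WOD, centered and bounded by $\Delta$, and $B=\sum_k\mathbb E|T_k|^p$, then for every $\epsilon>0$,

$$\mathbb P(|S_n|>\epsilon)\le2g\exp\{-c_p\,\epsilon^qB^{1-q}\},\qquad c_p=q^{-1}(p\mathrm e)^{1-q}. \tag{1.4}$$

**This assertion is false for every $p$.** Take $n=1$, $g=1$ and $\epsilon=1/2$. Let $T_1$ equal $1$ or $-1$ with probability $a/2$ each, and $0$ otherwise. Then (1.4) reads

$$a\le2\exp\{-c_p2^{-q}a^{1-q}\},$$

which fails for small $a$. For $p=2$ and $a=10^{-3}$, the right side is below $10^{-9}$. The proof in [3] imposes $2\theta\Delta\le1$ on its exponential parameter $\theta$, and then substitutes a minimizer that need not satisfy this constraint. We therefore cannot prove the theorem as printed, and we determine instead the range in which it is true.

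Several exponential bounds for WOD variables are known. Shen [8] proved a Bernstein inequality and combined it with truncation to study (1.2), and further tail bounds appear in [2]. The closest result is Lemma 1 of Lita da Silva [6], which extends Bennett's inequality [1] to this setting and implies (3.1) below. That paper also combines Bennett's bound with truncation to obtain strong laws for WOD variables. The use of moments of order $p\le2$ in such bounds goes back to Fuk and Nagaev [4]. Related consistency results are in [5, 11].

Our proof of the inequality uses the same classical method. It avoids the transformation lemma and the $p$-dependent minimization of [3], as well as the monotonicity of $(\mathrm e^x-1-x)/x^2$ used in [6]. The saving over [6] is modest, and we claim no new method. What we add is the exact range of (1.4), the counterexamples, and a single short argument for both regression theorems.

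Section 2 states three elementary lemmas. Section 3 treats the inequality, Section 4 the estimator (1.2), and Section 5 the nearest neighbor weights. Proofs are collected in the appendix, and none uses a result of [3].

## 2. LEMMAS

The first two lemmas are known from [9], and we reprove them. The second is needed only for regression.

**Lemma 2.1.** *If $T_1,\dots,T_n$ are $g$-WOD, then $\mathbb E\,\mathrm e^{\theta S_n}\le g\prod_k\mathbb E\,\mathrm e^{\theta T_k}$ for every real $\theta\ne0$.*

**Lemma 2.2.** *If $T_1,\dots,T_n$ are $g$-WOD and $f_1,\dots,f_n$ are continuous and nondecreasing (possibly constant), then $f_1(T_1),\dots,f_n(T_n)$ are $g$-WOD.*

The third lemma defines the threshold. Put $h(\rho)=(1+\rho)\log(1+\rho)-\rho$.

**Lemma 2.3.** *For $1<p\le2$, the equation $h(\rho)=c_p\rho^q$ has a unique positive root $\rho_p$. For $\rho>0$, we have $h(\rho)\ge c_p\rho^q$ if and only if $\rho\le\rho_p$. Moreover, $\rho_p>p\mathrm e$.*

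## 3. THE PROBABILITY INEQUALITY AND ITS EXACT RANGE

**Theorem 3.1.** *Let $1<p\le2$ and $\Delta,B,\epsilon>0$. Let $T_1,\dots,T_n$ be $g$-WOD with $\mathbb ET_k=0$, $|T_k|\le\Delta$ and $\sum_k\mathbb E|T_k|^p\le B$. Put $\rho=\epsilon\Delta^{p-1}/B$. Then*

$$\mathbb P(|S_n|>\epsilon)\le2g\exp\{-B\Delta^{-p}h(\rho)\}. \tag{3.1}$$

*In particular, (1.4) holds whenever $\rho\le\rho_p$.*

The restriction on $\rho$ cannot be relaxed.

**Theorem 3.2.** *For every $1<p\le2$ and $\rho>\rho_p$, there are independent centered variables $T_1,\dots,T_n$, bounded by $\Delta=1$, for which (1.4) fails with $g=1$, $B=\sum_k\mathbb E|T_k|^p$ and $\epsilon=\rho B$.*

**Remark 3.1.** The minimizer used in [3] satisfies $2\theta\Delta\le1$ exactly when $\rho\le2^{1-p}p\mathrm e$. By Lemma 2.3, Theorem 3.1 covers a strictly larger range. For $p=2$ the argument of [3] reaches $\rho\le\mathrm e$, whereas $26<\rho_2<27$.

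**Remark 3.2.** Theorem 3.2 of [3] asserts that $n^{-l}S_n\to0$ completely for $l>1/p$, for a uniformly bounded centered WOD sequence, provided that $\sum_ng(n)\exp\{-d_1n^{d_2}\}<\infty$ for some $d_1,d_2>0$. To see that this is false, let all $T_k$ equal the same symmetric random sign. In (1.3), a nonzero left side forces every factor on the right to be at least $1/2$, so we may take $g(n)=2^n$. The series converges for $d_1=d_2=1$, but $|S_n|/n=1$.

A correct version follows from Theorem 3.1 with $p=2$ and $B=n\Delta^2$. Either $\rho\le1$ or the event $\{|S_n|>\epsilon\}$ is null, so for all $\epsilon>0$,

$$\mathbb P(|S_n|>\epsilon)\le2g(n)\exp\{-\epsilon^2/(4\mathrm en\Delta^2)\}.$$

Hence $n^{-l}S_n\to0$ completely whenever $l>1/2$ and $\log g(n)=o(n^{2l-1})$.

## 4. CONVERGENCE OF THE REGRESSION ESTIMATOR

Fix $t\in D$, and write $P_{n,k}=P_{n,k}(t)$. Let $1<s\le2$, $8/3<v\le4$ and $\alpha,\gamma>0$. Put $\beta=(3v-8)/(4v)$, which ranges over $(0,1/4]$. Our assumptions on the weights are:

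- **(A1)** $\big|\sum_kP_{n,k}-1\big|=\mathcal O(n^{-\beta})$;
- **(A2)** $\sum_k|P_{n,k}|=\mathcal O(1)$;
- **(A3)** $\max_k|P_{n,k}|=\mathcal O(n^{-\gamma}\log^{-3/2}n)$;
- **(A4)** $\sum_k|P_{n,k}|\,|R(t_{n,k})-R(t)|\,\mathbb I(\|t_{n,k}-t\|>\alpha n^{-1/v})=\mathcal O(n^{-\beta})$.

These are the conditions of [3], with $s=\hat s$, $\gamma=j/(\hat s-1)$ and the weakest logarithmic factor allowed there. The parameter ranges in [3] admit every $\gamma>2/s-1$.

**Theorem 4.1.** *Let $\{e_k\}$ be a centered WOD sequence with $g(n)=\mathcal O(n^b)$ for some $b\ge0$. Assume (A1)–(A4), and assume that $|R(t')-R(t)|\le C\|t'-t\|$ for all $t'\in D$ near $t$.*

*(i) If $\sup_k\mathbb E|e_k|^s<\infty$ and $\gamma\ge1/s$, then $R_n(t)\to R(t)$ almost surely.*

*(ii) If $\sup_k\mathbb E|e_k|^{2s}<\infty$ and $\gamma\ge\beta+1/(2s)$, then $R_n(t)-R(t)=\mathcal O(n^{-\beta})$ almost surely.*

**Theorem 4.2.** *In either part of Theorem 4.1, let $\gamma>0$ be smaller than the stated bound. Then there are weights and independent errors satisfying all the other hypotheses, with $R\equiv0$, for which the conclusion fails almost surely.*

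**Remark 4.1.** Since $1/s>2/s-1$, Theorem 4.2 refutes [3, Theorem 4.1] for every $s$. It also refutes [3, Theorem 4.2], for instance at $s=2$. The proofs in [3] specialize to $\gamma\ge1$. In that case (A3) gives $\sum_k|P_{n,k}|\to0$, contradicting (A1).

**Remark 4.2.** The growth condition in [3] is $\sum_ng(n)\exp\{-Cn\log^an\}<\infty$ for some $a\ge3/2$. It cannot replace polynomial growth in Theorem 4.1, because it admits the repeated random sign of Remark 3.2. With those errors, $R\equiv0$ and $P_{n,k}=1/n$, conditions (A1)–(A4) hold for every $\gamma<1$, yet $|R_n(t)|=1$.

## 5. APPLICATION TO THE NEAREST NEIGHBOR ESTIMATOR

Let $D=[0,1]$, $t_{n,k}=k/n$ and $m_n=\lceil\sqrt n\,\rceil$. Let $R_n^{\rm nn}(t)$ be the average of the observations at the $m_n$ design points closest to $t$, with ties resolved in favor of the smaller index.

**Theorem 5.1.** *Let $\{e_k\}$ be a centered WOD sequence with polynomially bounded $g(n)$, and let $R$ satisfy the Lipschitz condition of Theorem 4.1 at $t$. If $\sup_k\mathbb E|e_k|^r<\infty$ for some $2<r\le4$, then for every $0<\beta<1/2-1/r$,*

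$$R_n^{\rm nn}(t)-R(t)=\mathcal O(n^{-\beta})\quad\text{almost surely.}$$

*On the other hand, for each $2\le r\le4$ there are independent centered errors with $\mathbb E|e_k|^r=1$ such that, for $R\equiv0$,*

$$\limsup_{n\to\infty}n^{1/2-1/r}|R_n^{\rm nn}(1)|\ge1\quad\text{almost surely.}$$

The case $r=2$ refutes the consistency assertion of [3, Theorem 5.1]. The case $2<r<4$ refutes its rate assertion for $\hat s=r/2$ and $v=4$.

## 6. CONCLUSION

Inequality (1.4) is valid for all bounded centered WOD families with a given value of $\rho$ exactly when $\rho\le\rho_p$. Bennett's bound (3.1) replaces it for larger $\rho$. For a single error sequence with polynomial dominating coefficients, the two regression conclusions of [3] hold for $\gamma\ge1/s$ and $\gamma\ge\beta+1/(2s)$, respectively, and neither bound can be lowered. We have not determined the fastest admissible growth of $g(n)$.

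## 7. APPENDIX

### 7.1. Proofs of the lemmas

*Lemma 2.1.* For $\theta>0$ we have $\mathrm e^{\theta x}=\int_{\mathbb R}\theta\mathrm e^{\theta u}\,\mathbb I(x>u)\,du$. By Tonelli's theorem and (1.3),

$$\mathbb E\,\mathrm e^{\theta S_n}=\int_{\mathbb R^n}\theta^n\mathrm e^{\theta\sum_ku_k}\,\mathbb P\Big(\bigcap_k\{T_k>u_k\}\Big)\,du\le g\prod_k\mathbb E\,\mathrm e^{\theta T_k}.$$

For $\theta<0$, use $\mathrm e^{\theta x}=\int_{\mathbb R}|\theta|\mathrm e^{\theta u}\,\mathbb I(x\le u)\,du$ and the second inequality in (1.3). ∎

*Lemma 2.2.* Each set $\{x:f_k(x)>t_k\}$ has the form $(a_k,\infty)$ with $a_k\in[-\infty,\infty]$. By taking limits, (1.3) extends to infinite thresholds. Apply it at $a_1,\dots,a_n$. ∎

*Lemma 2.3.* Taylor's formula gives

$$\frac{h(\rho)}{\rho^2}=\int_0^1\frac{1-u}{1+\rho u}\,du,$$

which decreases strictly from $1/2$ to $0$. Since $q\ge2$, the continuous function $h(\rho)/\rho^q$ decreases strictly to $0$, and its limit at $0$ is at least $1/2>c_p$. This proves the first two assertions. For the last one,

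$$h(p\mathrm e)=\int_0^{p\mathrm e}\log(1+x)\,dx>p\mathrm e-\mathrm e=c_p(p\mathrm e)^q.\qquad∎$$

### 7.2. Proof of Theorem 3.1

If $|x|\le\Delta$ and $m\ge2$, then $|x|^m\le|x|^p\Delta^{m-p}$. Summing the exponential series, we obtain for $\theta>0$

$$\mathrm e^{\pm\theta x}\le1\pm\theta x+|x|^p\Delta^{-p}(\mathrm e^{\theta\Delta}-1-\theta\Delta).$$

Put $x=T_k$, take expectations, and use $1+z\le\mathrm e^z$. Markov's inequality and Lemma 2.1, applied with $\theta$ and $-\theta$, give

$$\mathbb P(|S_n|>\epsilon)\le2g\exp\{-\theta\epsilon+B\Delta^{-p}(\mathrm e^{\theta\Delta}-1-\theta\Delta)\}. \tag{7.1}$$

The choice $\theta\Delta=\log(1+\rho)$ yields (3.1). Since $B\Delta^{-p}\rho^q=\epsilon^qB^{1-q}$, Lemma 2.3 gives (1.4) for $\rho\le\rho_p$. ∎

### 7.3. Proof of Theorem 3.2

We use the Poisson limit, the classical extremal case of Bennett's inequality (see [7]). For $n>\mu>0$, let $\eta_1,\dots,\eta_n$ be independent Bernoulli variables with mean $a=\mu/n$, and put $T_k=\eta_k-a$. Since $p>1$,

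$$B=n\big[a(1-a)^p+(1-a)a^p\big]\to\mu\qquad(n\to\infty).$$

Let $\epsilon=\rho B$ and $m=\lfloor(1+\rho)\mu\rfloor+1$. For large $n$ we have $m-\mu>\epsilon$, and so

$$\mathbb P(|S_n|>\epsilon)\ge\mathbb P\Big(\sum_k\eta_k=m\Big)\longrightarrow\frac{\mathrm e^{-\mu}\mu^m}{m!}.$$

By Stirling's formula, this limit is $\exp\{-\mu h(\rho)+\mathcal O(\log\mu)\}$ as $\mu\to\infty$. The right side of (1.4) tends to $2\exp\{-\mu c_p\rho^q\}$ as $n\to\infty$. Since $h(\rho)<c_p\rho^q$, inequality (1.4) fails when first $\mu$ and then $n$ are chosen large enough. ∎

### 7.4. Proof of Theorem 4.1

*Bias.* Split the design points at distance $\alpha n^{-1/v}$ from $t$. The Lipschitz condition, (A1), (A2) and (A4) give

$$\Big|\sum_kP_{n,k}R(t_{n,k})-R(t)\Big|=\mathcal O(n^{-1/v}+n^{-\beta})=\mathcal O(n^{-\beta}),$$

because $1/v\ge1/4\ge\beta$. It remains to bound $W_n=\sum_kP_{n,k}e_k$.

*Truncation.* Take $(r,p)=(s,s)$ in case (i) and $(r,p)=(2s,2)$ in case (ii). We may assume that $\gamma$ equals its lower bound. For $n\ge3$, put

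$$y_n=(n\log^sn)^{1/r},\qquad \xi_{n,k}=\max\{-y_n,\min\{e_k,y_n\}\}.$$

Markov's inequality gives $\sum_n\mathbb P(|e_n|>y_n)<\infty$, since $s>1$. Also $y_n\uparrow\infty$. By the Borel–Cantelli lemma, almost surely, for all large $n$, we have $\xi_{n,k}=e_k$ for every $k\le n$. Moreover,

$$|\mathbb E\xi_{n,k}|\le\mathbb E|e_k|\,\mathbb I(|e_k|>y_n)\le y_n^{1-r}\,\mathbb E|e_k|^r.$$

Let $P^\pm_{n,k}$ be the positive and negative parts of the weights. By (A2), almost surely,

$$W_n=V_n^+-V_n^-+\mathcal O(y_n^{1-r}),\qquad V_n^\pm=\sum_kP_{n,k}^\pm(\xi_{n,k}-\mathbb E\xi_{n,k}). \tag{7.2}$$

*Exponential bound.* Let $w_n=Cn^{-\gamma}\log^{-3/2}n$ be the bound in (A3). The summands of each $V_n^\pm$ are centered, and they are $g(n)$-WOD by Lemma 2.2. They are bounded by $\Delta_n=2w_ny_n$. By (A2) and $p\le r$, the sum of their $p$th absolute moments is at most $B_n=C'w_n^{p-1}$.

For $x\ge0$ we have $\mathrm e^x-1-x\le\min\{x,x^2\}\mathrm e^x\le x^p\mathrm e^x$. Thus (7.1) gives, for any $\theta_n>0$,

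$$\mathbb P\Big(|V_n^\pm|>\frac{(b+3)\log n}{\theta_n}\Big)\le2g(n)\,n^{-b-3}\exp\{\theta_n^pB_n\mathrm e^{\theta_n\Delta_n}\}. \tag{7.3}$$

We choose $\theta_n$ as follows.

- In case (i), let $\theta_n=\log^{5/4}n$. Then $\theta_n\Delta_n=\mathcal O(\log^{3/4}n)$ and $B_n=\mathcal O(n^{-(s-1)/s})$, so $\theta_n^pB_n\mathrm e^{\theta_n\Delta_n}\to0$.
- In case (ii), let $\theta_n=n^\beta\log n$. Then $\theta_n\Delta_n=\mathcal O(1)$. Since $\beta\le1/4\le1/(2s)$, we have $\gamma\ge2\beta$, so $\theta_n^2B_n=\mathcal O(\log^{1/2}n)$.

In both cases the exponent in (7.3) is eventually at most $\log n$, so the right side is $\mathcal O(n^{-2})$. The Borel–Cantelli lemma and (7.2) give

$$W_n=\mathcal O(\theta_n^{-1}\log n+y_n^{1-r})\quad\text{almost surely.}$$

In case (i) this tends to zero. In case (ii) it is $\mathcal O(n^{-\beta})$, because $y_n^{1-r}\le y_n^{-1}\le n^{-1/(2s)}\le n^{-\beta}$. ∎

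### 7.5. Proof of Theorem 4.2

For $r>1$, let the $e_k$ be independent, equal to $k^{1/r}$ or $-k^{1/r}$ with probability $1/(2k)$ each, and zero otherwise. Then $\mathbb Ee_k=0$ and $\mathbb E|e_k|^r=1$. Given integers $1\le m_n\le n$, put $P_{n,k}=1/m_n$ for $n-m_n<k\le n$, and $P_{n,k}=0$ otherwise. With $R\equiv0$, conditions (A1), (A2) and (A4) hold trivially.

We have $R_n(t)=U_n+e_n/m_n$, where $U_n$ is measurable with respect to $\mathcal F_{n-1}=\sigma(e_1,\dots,e_{n-1})$. Since $\max\{|U+z|,|U-z|\}\ge|z|$,

$$\mathbb P\big(|R_n(t)|\ge n^{1/r}/m_n\;\big|\;\mathcal F_{n-1}\big)\ge\frac1{2n}.$$

Lévy's form of the Borel–Cantelli lemma [10, §12.15] states that events $A_n\in\mathcal F_n$ occur infinitely often, almost surely, if $\sum_n\mathbb P(A_n\mid\mathcal F_{n-1})=\infty$ almost surely. Hence

$$|R_n(t)|\ge n^{1/r}/m_n\quad\text{infinitely often, almost surely.} \tag{7.4}$$

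Take $(r,\delta)=(s,0)$ for part (i) and $(r,\delta)=(2s,\beta)$ for part (ii), so that $\gamma<\delta+1/r<1$. Choose $\gamma'\in(\gamma,\delta+1/r)$ and $m_n=\lceil n^{\gamma'}\rceil$. Then (A3) holds, even with an arbitrary power of the logarithm. By (7.4), $\limsup_n n^\delta|R_n(t)|=\infty$ almost surely. ∎

### 7.6. Proof of Theorem 5.1

Put $s=r/2$, and choose $v$ with $\beta=(3v-8)/(4v)$. The weights are nonnegative and sum to one, which gives (A1) and (A2). Condition (A3) holds with $\gamma=\beta+1/r<1/2$. The selected design points lie within $m_n/n=\mathcal O(n^{-1/2})$ of $t$. Since $1/v<1/2$, the sum in (A4) vanishes for large $n$. Theorem 4.1(ii) now gives the rate.

At $t=1$, the weights are those of Section 7.5 with $m_n=\lceil\sqrt n\,\rceil$, so the second assertion follows from (7.4). ∎
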